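# The Trace Norm as the Optimal Potential for Online Multi-class Learning with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online linear classification with $K$ classes in which the learner is told only whether its prediction was right. The potential-based framework of Wang, Jin and Valizadegan (2010) allows any strictly convex measure of the complexity of a classifier $U$. We ask whether one measure is better than all the others, and show that the squared trace norm is. We give an algorithm whose expected number of mistakes is

$$O\Big(|U|_{\rm tr}^2+K^2\ln\det(I+U^\top U/K)+L(U)\Big)$$

for every $U$, where $L(U)$ is the cumulative hinge loss. On separable data this is never worse in order than the best previous bound, $O(K|U|_F^2)$. For a classifier of rank $r$ and large norm, it replaces the factor $K$ by $r$. Conversely, for large norms in high dimension, every convex mistake bound that is invariant under rotations and relabelings is at least one eighth of the squared trace norm of the centered classifier. Over the trace-norm ball of radius $B\ge K^{3/2}$, partial feedback and full feedback have the same optimal mistake bound, $\Theta(B^2)$. We also give a polynomial-time algorithm that makes $O(B\sqrt T)$ mistakes in $T$ separable trials when $B$ is large compared with $K$.

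## 1 Introduction

We consider online multi-class learning in which the true label is hidden, and the learner observes one bit saying whether it predicted correctly. Wang et al. (2010) extended the Banditron (Kakade et al., 2008) from the squared Frobenius norm to a general convex complexity measure $\Phi$. Their aim was a mistake bound of the form $\alpha\Phi(U)+\beta L(U)$. This freedom raises a question: *is there a best $\Phi$ for partial feedback?*

For Euclidean data the answer might seem to be $K|U|_F^2$. This is $K$ times the Perceptron bound, and it is optimal over every Frobenius ball. Another candidate appears in Wang et al. (2010) itself. Their Equation (8) defines the norm used in the analysis as $\max\langle \mathbf u,W\mathbf v\rangle$ over two unit balls. For Euclidean balls they identify it with the Frobenius norm. It is in fact the spectral norm, whose dual is the trace norm $|U|_{\rm tr}$, the sum of the singular values.

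We show that the trace norm answers the question. Since

$$|U|_F^2\le |U|_{\rm tr}^2\le {\rm rank}(U)\,|U|_F^2,$$

the familiar factor $K$ is the worst case of an effective rank. The gain comes from letting the potential determine the exploration. If $A$ is a $K\times K$ positive definite matrix of unit trace, exploring according to the diagonal of $A$ gives $O({\rm tr}(UA^{-1}U^\top))$ mistakes. The infimum of this expression over $A$ is $|U|_{\rm tr}^2$. The main work is to learn $A$ from the same one-bit feedback, at a cost that is only additive.

Section 2 discusses earlier results. Section 3 develops the framework, the trace-norm bound, an $L_1$ bound and the efficient algorithm. Section 4 proves optimality, and Section 5 concludes.

## 2 Related Work

With full feedback, the multi-class Perceptron makes at most $2|U|_F^2$ mistakes on data that $U$ separates with unit margin. With partial feedback, Daniely and Helbertal (2013) proved an upper bound of $O(K\ln K\,|U|_F^2)$, and a lower bound of order $KB^2$ over the Frobenius ball of radius $B$. The reduction of Filmus et al. (2024) removes the logarithm. These algorithms are inefficient, and $O(K|U|_F^2)$ is the best dimension-free bound we know of. Erez et al. (2024) showed that the cost of partial feedback is additive in agnostic PAC learning. Their result concerns independent samples and does not give mistake bounds.

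Among efficient methods, the Banditron makes $O(|U|_F\sqrt{KT})$ mistakes on separable data. Later algorithms attain $\sqrt T$ regret against surrogate losses (Beygelzimer et al., 2017; van der Hoeven, 2020; Shibukawa et al., 2025). The last of these has regret $O(B\sqrt{KT})$ over a set of Frobenius diameter $B$. Beygelzimer et al. (2019) obtain efficient bounds that are independent of $T$ but superpolynomial in $K$ and the inverse margin.

Trace norms and matrices that couple the classes are well studied under full feedback (Amit et al., 2007; Cavallanti et al., 2010; Kakade et al., 2012). The variational formula above appears in Argyriou et al. (2008). We also borrow several tools. Splitting a learner into copies that guess the missing label goes back to Auer and Long (1999), and sampling from a weighted mixture of advice is the idea of Exp4 (Auer et al., 2002). Our efficient algorithm combines the second-order Perceptron (Cesa-Bianchi et al., 2005) with matrix exponentiated gradient (Tsuda et al., 2005). Our lower bounds use the random permutations of Daniely and Helbertal (2013).

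## 3 A Framework in which the Potential Guides Exploration

We begin with notation and an exploration rule. We then show how to compete with a countable family of potentials, and apply the result to two families. The efficient algorithm comes last.

### 3.1 Multi-class Learning with Partial Feedback

Let $K\ge2$, and fix a sequence $(\mathbf x_t,y_t)\in\mathcal X\times\{1,\dots,K\}$ for $t\le T$. Except in Section 3.4, $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$. In trial $t$ the learner sees $\mathbf x_t$, predicts $\widetilde y_t$, and observes $[\widetilde y_t=y_t]$. Its number of mistakes is $M$. For $U=(\mathbf u_1,\dots,\mathbf u_K)\in\mathbb R^{d\times K}$, define

$$\ell_t(U)=\max\Big(0,\;1+\max_{k\ne y_t}\mathbf x_t^\top(\mathbf u_k-\mathbf u_{y_t})\Big),\qquad L(U)=\sum_{t=1}^T\ell_t(U).$$

Writing $\mathbf 1_k$ for the $k$th basis vector, we have

$$\langle U,\mathbf x_t(\mathbf 1_{y_t}-\mathbf 1_k)^\top\rangle\ge1-\ell_t(U)\qquad(k\neq y_t).\tag{1}$$

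All constants hidden in asymptotic notation are absolute.

Suppose we are given a matrix $W$, an instance $\mathbf x$, and a vector $\mathbf p\ge0$ with $\sum_kp_k\le1$. Sort the classes by decreasing score $\mathbf x^\top\mathbf w_k$, breaking ties by index. Call the first class $\widehat y$ the *top class*. For $k\ne\widehat y$, let $k^-$ be the class immediately before $k$, and set

$$z(k)=\mathbf x(\mathbf 1_k-\mathbf 1_{k^-})^\top,\qquad s(k)=\frac{p_k+p_{k^-}+1/K}{6}.\tag{2}$$

Finally let $s(\widehat y)=1-\sum_{k\ne\widehat y}s(k)$.

**Proposition 1.** *The vector $s$ is a probability distribution with $s(\widehat y)\ge1/2$. For $k\ne\widehat y$,*

$$s(k)\ge\frac1{6K},\qquad p_k+p_{k^-}\le6s(k),\qquad\langle W,z(k)\rangle\le0 .$$

*Proof.* The map $k\mapsto k^-$ is injective, so $\sum_{k\ne\widehat y}s(k)\le3/6$. The other claims follow from the definitions. □

The usual update compares the true class with $\widehat y$. Using that comparison here would count $p_{\widehat y}$ a total of $K-1$ times in the sum.

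### 3.2 Competing with a Family of Potentials

Let $\Phi^*$ be a differentiable convex function on $\mathbb R^{d\times K}$ with $\Phi^*(0)=0$, and let $\Phi$ be its Legendre conjugate. Let $\mathbf p\ge0$ have sum at most one. We call $(\Phi,\mathbf p)$ *admissible* if

$$\Phi^*(\theta+\lambda z)\le\Phi^*(\theta)+\lambda\langle\nabla\Phi^*(\theta),z\rangle+\lambda^2(p_a+p_b)\tag{3}$$

for all $\theta$, all $\lambda>0$, and all $z=\mathbf x(\mathbf 1_b-\mathbf 1_a)^\top$ with $\mathbf x\in\mathcal X$ and $a\ne b$.

A *copy* of $(\Phi,\mathbf p)$ stores a matrix $\theta$, initially zero. On each instance it computes $\widehat y$, $z$ and $s$ from $W=\nabla\Phi^*(\theta)$ and $\mathbf p$. An *update with label $k\neq\widehat y$ and size $\lambda$* adds $\lambda z(k)/24$ to $\theta$.

**Lemma 1.** *Suppose that a copy of an admissible pair is updated in a set $\mathcal T$ of trials, each time with the true label and a size $0<\lambda_t\le1/s(y_t)$. Then, for every $U$,*

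$$\sum_{t\in\mathcal T}\lambda_t\big(\tfrac34-\ell_t(U)\big)\le24\,\Phi(U).$$

*Proof.* By (3) and Proposition 1, each update increases $\Phi^*(\theta)$ by at most $6s(y_t)(\lambda_t/24)^2\le\lambda_t/96$. By (1) and Fenchel's inequality, the final $\theta$ satisfies

$$\frac1{24}\sum_{t\in\mathcal T}\lambda_t(1-\ell_t(U))\le\langle U,\theta\rangle\le\Phi(U)+\frac1{96}\sum_{t\in\mathcal T}\lambda_t .\qquad\square$$

Algorithm 1 keeps two groups of copies. The *voters* guess missing labels and decide when to explore. The *scouts* use only confirmed labels and decide how to explore. The algorithm is an information-theoretic strategy, and we make no claim about its running time.

> **Algorithm 1: Learning with a family of potentials**
>
> **Parameters:** countably many admissible pairs $(\Phi_j,\mathbf p_j)$, and weights $\pi_j>0$ with $\sum_j\pi_j\le1$.
>
> For each $j$, create a voter of weight $\pi_j$ and a scout. Let $\Lambda_j$ denote the total size of the updates made so far by scout $j$.
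>
> **For** $t=1,\dots,T$:
>
> 1. Receive $\mathbf x_t$. If voters holding more than half of the total weight have the same top class, predict it. This is a *majority trial*.
> 2. Otherwise this is a *sampling trial*. Form the distribution $\omega_j\propto\pi_je^{-\Lambda_j/(6K)}$. Draw $\widetilde y_t$ from $P_t=\sum_j\omega_js_j$, where $s_j$ is the distribution (2) of scout $j$.
> 3. If a sampled prediction is correct, update each scout $j$ whose top class is not $y_t$, with label $y_t$ and size $1/(s_j(y_t)+P_t(y_t))$.
> 4. Call a voter *refuted* if its top class equals an incorrect $\widetilde y_t$ or differs from a correct $\widetilde y_t$. Replace each refuted voter, of weight $v$ and with its own $\widehat y$ and $s$, by:
>    - an unchanged child of weight $v/4$;
>    - for each $k\ne\widehat y$, a child of weight $vs(k)/2$, updated with label $k$ and size $1/s(k)$.

**Lemma 2.** *Let $N$ be the number of incorrect majority trials plus the number of correct sampling trials. For every $j$ and $U$,*

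$$N\le4\ln(1/\pi_j)+384\,\Phi_j(U)+12L(U).$$

*Proof.* The children of a refuted voter have at most half its weight. In each trial counted by $N$, at least half of the total weight is refuted. The final total weight is therefore at most $(3/4)^N\le e^{-N/4}$.

Now follow one line of descendants of the initial voter $j$. When the current voter is refuted and $\ell_t(U)\ge1/2$, follow the unchanged child. The logarithm of the weight drops by $\ln4\le3\ell_t(U)$.

When it is refuted and $\ell_t(U)<1/2$, follow the child with label $y_t$. The logarithm of the weight drops by $\ln(2\lambda_t)\le\lambda_t$, where $\lambda_t=1/s(y_t)$. By Lemma 1, these sizes sum to at most $96\Phi_j(U)$.

Some final voter thus has weight at least $\pi_j\exp(-96\Phi_j(U)-3L(U))$. Comparing this with the total weight proves the lemma. □

**Lemma 3.** *In a sampling trial, let $\beta_t$ be the $\omega$-mass of the scouts whose top class is wrong. In other trials let $\beta_t=0$. For every $j$ and $U$,*

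$$\mathrm E\sum_t\beta_t^2\le24K\ln(1/\pi_j)+128\,\Phi_j(U)+6L(U).$$

*Proof.* Let $Z=\sum_i\pi_ie^{-\Lambda_i/(6K)}$, which is initially at most one. Fix a sampling trial, and let $J$ be the set of scouts whose top class is wrong. With probability $P_t(y_t)$, each $i\in J$ makes an update of size $\lambda_i=1/(s_i(y_t)+P_t(y_t))\le6K$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional expected decrease of $\ln Z$ is at least

$$\frac{P_t(y_t)}{12K}\sum_{i\in J}\omega_i\lambda_i\;\ge\;\frac{P_t(y_t)}{12K}\cdot\frac{\beta_t^2}{\sum_{i\in J}\omega_i/\lambda_i}\;\ge\;\frac{\beta_t^2}{24K}.$$

The first step is Cauchy–Schwarz, and the second uses $\sum_{i\in J}\omega_i/\lambda_i\le2P_t(y_t)$. The conclusion is trivial if $J$ is empty. Summing over trials and using $Z\ge\pi_je^{-\Lambda_j/(6K)}$ gives

$$\mathrm E\sum_t\beta_t^2\le24K\ln(1/\pi_j)+4\,\mathrm E[\Lambda_j].$$

In any trial, the expected size of the update of scout $j$ is at most one, because $P_t(y_t)\lambda_j\le1$. Taking expectations in Lemma 1 therefore gives $\frac34\mathrm E[\Lambda_j]\le24\Phi_j(U)+L(U)$. □

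**Theorem 1.** *For every sequence of examples, every $j$ and every $U$, Algorithm 1 satisfies*

$$\mathrm E[M]\le1664\,\Phi_j(U)+32K\ln(1/\pi_j)+54L(U).$$

*Proof.* In a sampling trial, Proposition 1 gives $P_t(y_t)\ge(1-\beta_t)/2$. Hence

$$1\le\beta_t^2+2(1-\beta_t)\le\beta_t^2+4P_t(y_t).$$

So the expected number of sampling trials is at most $\mathrm E\sum_t\beta_t^2$ plus four times the expected number of correct ones. Adding the incorrect majority trials gives $\mathrm E[M]\le\mathrm E\sum_t\beta_t^2+4\mathrm E[N]$. Now apply Lemmas 2 and 3, and use $24K+16\le32K$. □

The factor $K$ multiplies only the description length of the potential. It remains to find good potentials with short descriptions.

### 3.3 The Trace-Norm Bound

Let $A$ be positive definite with ${\rm tr}A\le1$. Put $\Phi_A^*(\theta)=\frac12{\rm tr}(\theta A\theta^\top)$ and $p_k=A_{kk}$. This pair is admissible, because

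$$\tfrac12(\mathbf 1_b-\mathbf 1_a)^\top A(\mathbf 1_b-\mathbf 1_a)\le A_{aa}+A_{bb}.\tag{4}$$

For a matrix $U$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, write

$$D(U)=\ln\det(I+U^\top U/K)=\sum_i\ln(1+\sigma_i^2/K).$$

**Lemma 4.** *There is a countable family of such matrices $A_j$, with weights $\pi_j$ of sum at most one, such that every $U$ has an index $j$ with*

$$\Phi_{A_j}(U)\le\tfrac94|U|_{\rm tr}^2+\tfrac32K^2D(U),\qquad\ln(1/\pi_j)\le1+5KD(U).$$

*Proof.* Index the family by finite lists $j=(\mathbf n_1,\dots,\mathbf n_m)$ of nonzero vectors in $\mathbb Z^K$, with $m\ge0$. Let $S=\sum_i|\mathbf n_i|_2$, and set

$$A_j=\frac I{2K}+\sum_{i=1}^m\frac{\mathbf n_i\mathbf n_i^\top}{2S|\mathbf n_i|_2},\qquad\pi_j=2^{-m-1}\prod_{i=1}^m\prod_{k=1}^K\frac1{4(1+n_{ik}^2)}.$$

Then ${\rm tr}A_j\le1$. The weights sum to at most one because $\sum_{n\in\mathbb Z}(1+n^2)^{-1}<4$.

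Let $U=\sum_i\sigma_i\mathbf a_i\mathbf v_i^\top$ be a singular value decomposition, and let $m$ be the number of $\sigma_i\ge\sqrt K$. For $i\le m$, obtain $\mathbf n_i$ by rounding each coordinate of $\sigma_i\mathbf v_i$ to a nearest integer. The rounding error has norm at most $\sqrt K/2$, so $0<|\mathbf n_i|_2\le\frac32\sigma_i$.

Put $R=U-\sum_{i\le m}\mathbf a_i\mathbf n_i^\top$ and $D=D(U)$. The $\mathbf a_i$ are orthonormal and $\min(u,1)\le\ln(1+u)/\ln2$ for $u\ge0$. Therefore

$$|R|_F^2\le\sum_i\min(\sigma_i^2,K)\le\tfrac32KD,\qquad m\le D/\ln2 .$$

For every $\theta$,

$$\langle U,\theta\rangle-\Phi_{A_j}^*(\theta)\le|R|_F|\theta|_F-\frac{|\theta|_F^2}{4K}+\sum_{i\le m}\Big(|\theta\mathbf n_i|_2-\frac{|\theta\mathbf n_i|_2^2}{4S|\mathbf n_i|_2}\Big)\le K|R|_F^2+S^2 .$$

Since $S\le\frac32|U|_{\rm tr}$, the first claim follows. For the second, concavity of the logarithm gives

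$$\ln\frac1{\pi_j}\le(m+1)\ln2+mK\ln4+K\sum_{i\le m}\ln\Big(1+\frac{9\sigma_i^2}{4K}\Big)\le1+D+2KD+\tfrac94KD,$$

which is at most $1+5KD$. □

**Theorem 2.** *Assume $|\mathbf x_t|_2\le1$ for all $t$. With the family of Lemma 4, Algorithm 1 satisfies, simultaneously for all $U$,*

$$\mathrm E[M]=O\Big(|U|_{\rm tr}^2+K^2\ln\det(I+U^\top U/K)+L(U)\Big).$$

*Proof.* Theorem 1 and Lemma 4 give this bound with an extra term $32K$. If $|U|_F\ge1/2$, then $K^2D(U)\ge K^2\ln(1+1/(4K))\ge K/5$, which absorbs that term. Otherwise every $\ell_t(U)$ is at least $1-\sqrt2/2$, and $M\le T\le4L(U)$. □

The algorithm needs no knowledge of $T$, the margin or the rank. The second term of the bound satisfies

$$K^2D(U)\le\min\Big\{K|U|_F^2,\;\;K^{3/2}|U|_{\rm tr},\;\;|U|_F^2+{\rm rank}(U)\,K^2\ln K\Big\}.\tag{5}$$

The three estimates follow from $\ln(1+u^2)\le u^2$, from $\ln(1+u^2)\le u$, and from $1+\sigma^2/K\le K(1+\sigma^2/K^2)$, respectively. By the first, Theorem 2 always recovers $O(K|U|_F^2+L(U))$. By the third, a separator of rank $r$ gives $O(r|U|_F^2+rK^2\ln K)$ mistakes.

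### 3.4 An $L_1$ Bound for High-Dimensional Data

Wang et al. (2010) were particularly interested in instances with $|\mathbf x|_\infty\le1$. Let $|U|_1$ be the sum of the absolute entries of $U$. With full feedback, polynomial potentials make $O(|U|_1^2\ln d)$ mistakes on separable data (Grove et al., 2001). The general reduction of Filmus et al. (2024) multiplies this by $K$. Theorem 1 replaces that factor by an additive term.

**Theorem 3.** *Assume $d\ge3$ and $|\mathbf x_t|_\infty\le1$ for all $t$. For a suitable finite family, Algorithm 1 satisfies, simultaneously for all $U$,*

$$\mathrm E[M]=O\big(|U|_1^2\ln d+K^2+L(U)\big).$$

*Proof.* Let $q=2\ln d$ and $c=e(q-1)$. For each vector of $K$ positive integers $n_k$ with sum at most $2K$, put $p_k=n_k/(2K)$ and $\Phi^*(\theta)=c^{-1}\sum_kp_k|\theta_k|_q^2$. There are $\binom{2K}K\le4^K$ such vectors, and we weight them equally.

For $q\ge2$, the standard smoothness inequality states that $|\mathbf a+\mathbf b|_q^2\le|\mathbf a|_q^2+\langle\nabla|\mathbf a|_q^2,\mathbf b\rangle+(q-1)|\mathbf b|_q^2$. Together with $|\mathbf x|_q^2\le d^{2/q}=e$, it gives (3).

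For $U\ne0$, choose $n_k=\lfloor K|\mathbf u_k|_1/|U|_1\rfloor+1$, so that $p_k\ge|\mathbf u_k|_1/(2|U|_1)$. The norm dual to $|\cdot|_q$ is at most $|\cdot|_1$. Hence

$$\Phi(U)\le\sum_k\frac{c|\mathbf u_k|_1^2}{4p_k}\le\frac c2|U|_1^2.$$

For $U=0$ any member of the family will do. Apply Theorem 1. □

### 3.5 A Polynomial-Time Algorithm by Matrix Exponential Gradient

We return to $|\mathbf x_t|_2\le1$. Algorithm 2 avoids the mixture over $A$ by working in phases, each with a fixed $A$. A phase ends by producing a matrix $\Delta$ that correlates with every good classifier. Its columns are orthogonal to those of the sum $\Xi$ of the earlier such matrices. This removes the cross terms from $\Xi^\top\Xi$, so an exponential update of $A$ can control the spectral norm $|\Xi|_{\rm op}$.

> **Algorithm 2: Learning the class matrix in phases**
>
> **Parameters:** $B\ge1$ and $T$. Set
> $$\Lambda=900K^3B\ln(12B),\quad\kappa=\frac1{900KB},\quad\tau=\frac{400B^2}\Lambda,\quad\epsilon=\frac1{50K\Lambda},$$
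> $$\Gamma=4800B^2+2\Lambda(K\ln K+1),\qquad\gamma=\min\{1,\sqrt{\Gamma/T}\}.$$
>
> Start with $\Xi=0\in\mathbb R^{d\times K}$, and repeat the following phase.
>
> 1. Set $\rho=e^{\epsilon\Xi^\top\Xi}/{\rm tr}\,e^{\epsilon\Xi^\top\Xi}$, $A=I/(2K)+\rho/2$ and $p_k=A_{kk}$.
> 2. Let $\Pi$ be the orthogonal projection onto the column space of $\Xi$. Define the positive definite operator $\mathcal CV=VA+\tau\Pi V$ on $\mathbb R^{d\times K}$. Set $\theta=0$ and $\mathcal S=\mathcal C^{-1}$.
> 3. In each trial, compute $\widehat y,z,s$ from $W=\mathcal S^{-1}\theta$ and $\mathbf p$. With probability $1-\gamma$ predict $\widehat y$. Otherwise sample the prediction from $s$.
> 4. If $\widetilde y_t=y_t\ne\widehat y$, make an update of size $\lambda=1/s(y_t)$. With $g=\lambda z(y_t)$, add $g$ to $\theta$, and add the operator $V\mapsto\kappa\langle g,V\rangle g$ to $\mathcal S$.
> 5. Once the sizes in the phase sum to at least $\Lambda$, add $\Delta=(I-\Pi)\mathcal C^{-1}\mathcal S^{-1}\theta$ to $\Xi$ and end the phase.

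Each trial takes ${\rm poly}(d,K)$ arithmetic operations and at most one $K\times K$ matrix exponential.

**Lemma 5.** *Let $|U|_{\rm tr}\le B$. For a completed phase, let $h$ be the sum of $\lambda\,\ell_t(U)$ over its updates. Then*

$${\rm tr}(\Delta A\Delta^\top)\le25\Lambda,\qquad\langle U,\Delta\rangle\ge(\Lambda-5h)/4 .$$

*Proof.* Index the updates of the phase by $i$. Since $\lambda_i\le6K\le\Lambda$, we have $\Lambda\le\sum_i\lambda_i\le2\Lambda$.

We first bound $Q=\langle\theta,\mathcal S^{-1}\theta\rangle$ at the end of the phase. By the Sherman–Morrison formula, $\langle\theta_{i-1},\mathcal S_i^{-1}g_i\rangle$ is a positive multiple of $\langle\mathcal S_{i-1}^{-1}\theta_{i-1},g_i\rangle$, which is nonpositive by Proposition 1. Also $\mathcal S_i^{-1}\preceq\mathcal S_{i-1}^{-1}$. Update $i$ therefore increases $Q$ by at most

$$\langle g_i,\mathcal S_i^{-1}g_i\rangle=\frac1\kappa\Big(1-\frac{\det\mathcal S_{i-1}}{\det\mathcal S_i}\Big)\le\frac1\kappa\ln\frac{\det\mathcal S_i}{\det\mathcal S_{i-1}} .$$

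Define the Gram matrices $G_{ii'}=\langle g_i,g_{i'}A\rangle$ and $G'_{ii'}=\langle g_i,\Pi g_{i'}\rangle$. Summing over the updates, and then using concavity of $\ln\det$, we obtain

$$Q\le\kappa^{-1}\ln\det(I+\kappa G+\kappa\tau G')\le{\rm tr}\,G+\kappa^{-1}\ln\det(I+\kappa\tau G').$$

By (4) and Proposition 1, ${\rm tr}\,G\le12\sum_i\lambda_i\le24\Lambda$. Since ${\rm rank}\,\Pi\le K$, the matrix $G'$ has rank at most $K^2$. Its trace is at most $2\sum_i\lambda_i^2\le24K\Lambda$, so every eigenvalue of $\kappa\tau G'$ is at most $11B$. Hence

$$Q\le24\Lambda+\kappa^{-1}K^2\ln(12B)=25\Lambda .$$

At the end of the phase, put $W=\mathcal S^{-1}\theta$ and $\xi=\mathcal C^{-1}W$. Then

$$\theta=\xi+\kappa\sum_i\langle g_i,W\rangle g_i,\qquad Q={\rm tr}(\xi A\xi^\top)+\tau|\Pi\xi|_F^2+\kappa\sum_i\langle g_i,W\rangle^2.\tag{6}$$

As $\Delta=(I-\Pi)\xi$, the first claim follows.

For the second claim, let $\mu=\langle U,\theta\rangle$. By (1), we have $\mu\ge\Lambda-h$ and $\sum_i|\langle U,g_i\rangle|\le\mu+2h$. Each $|\langle U,g_i\rangle|$ is at most $6\sqrt2KB\le9KB$. Thus $\kappa\sum_i\langle U,g_i\rangle^2\le(\mu+2h)/100$. By (6) and Cauchy–Schwarz,

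$$\langle U,\xi\rangle\ge\mu-\tfrac12\sqrt{\Lambda(\mu+2h)}\ge\mu-\frac{\Lambda+\mu+2h}4\ge\frac\Lambda2-\frac{5h}4 .$$

Finally, (6) gives $|\langle U,\Pi\xi\rangle|\le B\sqrt{25\Lambda/\tau}=\Lambda/4$. □

**Theorem 4.** *For every $U$ with $|U|_{\rm tr}\le B$, Algorithm 2 satisfies*

$$\mathrm E[M]\le2\sqrt{\Gamma T}+20L(U),\qquad\text{where }\;\Gamma=O\big(B^2+K^4B\ln K\ln(2B)\big).$$

*Proof.* In a completed phase $\Xi^\top\Delta=0$, so $\Xi^\top\Xi$ increases by exactly $Y=\Delta^\top\Delta$. Lemma 5 and the definition of $A$ give ${\rm tr}\,Y\le50K\Lambda$ and ${\rm tr}(\rho Y)\le50\Lambda$. The first of these implies $\epsilon Y\preceq I$, and hence $e^{\epsilon Y}\preceq I+2\epsilon Y$.

The Golden–Thompson inequality states that ${\rm tr}\,e^{X+X'}\le{\rm tr}(e^Xe^{X'})$ for symmetric $X,X'$. It shows that the phase multiplies ${\rm tr}\,e^{\epsilon\Xi^\top\Xi}$ by at most $1+2\epsilon\,{\rm tr}(\rho Y)\le1+2/K$. After $n$ completed phases, therefore,

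$$|\Xi|_{\rm op}^2\le50\Lambda(K\ln K+2n).$$

Let $n$ be the final number of completed phases, and let $\bar h$ be the sum of $\lambda\,\ell_t(U)$ over all updates. If $n\ge K\ln K$, then Lemma 5 and $\langle U,\Xi\rangle\le B|\Xi|_{\rm op}$ give

$$n\Lambda\le5\bar h+4B\sqrt{150n\Lambda}\le5\bar h+\tfrac12n\Lambda+1200B^2 .$$

Whether or not $n\ge K\ln K$, the total size of all updates is thus at most $2\Lambda(n+1)\le\Gamma+20\bar h$.

The expected update size is exactly $\gamma$ in a trial with $\widehat y\ne y_t$, and zero in other trials. Hence $\mathrm E[\bar h]\le\gamma L(U)$, and the expected number of trials with $\widehat y\ne y_t$ is at most $\Gamma/\gamma+20L(U)$. Exploration adds at most $\gamma T$ expected mistakes. This proves the bound when $\Gamma\le T$. Otherwise it follows from $M\le T$. □

When $B/\ln(2B)\ge K^4\ln K$, the bound on separable data is $O(B\sqrt T)$. For a separator of rank $r$ with $|U|_{\rm tr}=B$, this replaces the Banditron's $|U|_F\sqrt{KT}$ by $|U|_F\sqrt{rT}$.

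## 4 Optimality

We compare Theorem 2 first with all other convex invariant bounds, and then with the minimax value over trace-norm balls. Throughout this section $|\mathbf x_t|_2\le1$.

### 4.1 Hard Sequences

Take $n$ groups of $m\le K$ instances. Label each group by an independent, uniformly random injection into $\{1,\dots,K\}$. Present the instances in order, repeating each one $K$ times.

**Lemma 6** (after Daniely & Helbertal, 2013). *Every algorithm makes at least $nm(K-1)/4$ expected mistakes on this random sequence.*

*Proof.* Even given all earlier labels, the label of the $i$th instance of a group is uniform over $q=K-i+1$ values. The first $a<q$ guesses are all wrong with probability at least $1-a/q$. Summing over $a$, this instance causes at least $(K-i)/2$ expected mistakes. Finally, $\sum_{i\le m}(K-i)/2\ge m(K-1)/4$. □

### 4.2 The Smallest Convex Potential

Call $\Phi:\mathbb R^{d\times K}\to\mathbb R$ *invariant* if $\Phi(OUP)=\Phi(U)$ for all orthogonal matrices $O$ and permutation matrices $P$. Call it *achievable* if some algorithm has $\mathrm E[M]\le\Phi(U)$ for every sequence and every $U$ with $L(U)=0$.

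Let $H=I-\mathbf 1\mathbf 1^\top/K$, where $\mathbf 1$ is the all-ones vector. The centered classifier $UH$ has the same hinge loss as $U$. By Theorem 2 and (5), the convex invariant function

$$\Phi_{\rm tr}(U)=C\big(|UH|_{\rm tr}^2+K^{3/2}|UH|_{\rm tr}\big)$$

is achievable for an absolute constant $C$.

**Theorem 5.** *Let $\Phi$ be convex, invariant and achievable. For every $U$ with $K\le|UH|_{\rm tr}\le\frac12\sqrt{dK}$,*

$$\Phi(U)\ge\tfrac18|UH|_{\rm tr}^2 .$$

*In particular, $\Phi_{\rm tr}(U)\le16C\,\Phi(U)$ whenever $K^{3/2}\le|UH|_{\rm tr}\le\frac12\sqrt{dK}$.*

*Proof.* Put $\nu=|UH|_{\rm tr}$, $b=\nu/(K-1)\ge1$ and $n=\lfloor b^2\rfloor$. Then $K\le nK\le4\nu^2/K\le d$.

We first symmetrize $U$. Take a polar decomposition $UH=JY$, where $J\in\mathbb R^{d\times K}$ has orthonormal columns and $Y\succeq0$. Then ${\rm tr}\,Y=\nu$ and $Y\mathbf 1=0$. For each permutation matrix $P$, the matrix $O_P=JP^\top J^\top+I-JJ^\top$ is orthogonal. Since $P$ commutes with $H$,

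$$O_PUPH=JP^\top YP .$$

The average of $P^\top YP$ over all $P$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. It annihilates $\mathbf 1$ and has trace $\nu$, so it equals $bH$. Let $\bar U$ be the average of the matrices $O_PUP$. Then $\bar UH=bJH$, and convexity and invariance give $\Phi(\bar U)\le\Phi(U)$.

Now apply Lemma 6 to $n$ groups of $K$ instances, with all $nK$ instances orthonormal. Fix any outcome of the labeling. Let the $k$th column of $J'$ be $n^{-1/2}$ times the sum of the $n$ instances labeled $k$. These columns are orthonormal, so $J'=OJ$ for some orthogonal $O$.

The classifier $V=O\bar U$ satisfies $VH=bJ'H$. Its margin on every instance is therefore $b/\sqrt n\ge1$, so $L(V)=0$. Also $\Phi(V)\le\Phi(U)$. The algorithm that achieves $\Phi$ thus makes at most $\Phi(U)$ expected mistakes on every outcome. By Lemma 6,

$$\Phi(U)\ge\frac{nK(K-1)}4\ge\frac{b^2(K-1)^2}8=\frac{\nu^2}8 .\qquad\square$$

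The comparison is pointwise. In the stated range, a convex invariant potential cannot improve on $\Phi_{\rm tr}$ by more than a constant factor at even one classifier, however large it is elsewhere.

### 4.3 The Price of Partial Feedback over Trace-Norm Balls

Let $M^*(B)$ be the minimax expected number of mistakes on sequences for which $L(U)=0$ for some $U$ with $|U|_{\rm tr}\le B$, maximized over $d$ and $T$.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for all $B\ge1$,*

$$c\Big(B^2+\min\Big\{\frac{KB^2}{\ln K},\frac{K^{3/2}B}{\sqrt{\ln K}}\Big\}\Big)\le M^*(B)\le C\Big(B^2+\min\{KB^2,K^{3/2}B\}\Big).$$

*With full feedback the minimax value is $\Theta(B^2)$.*

*Proof.* Since $|U|_F\le|U|_{\rm tr}$, the upper bounds follow from Theorem 2 with (5), and from the Perceptron bound.

For the term $B^2$, suppose first that $B^2\ge2$. Give $n=\lfloor B^2/2\rfloor$ orthonormal instances independent uniform labels in $\{1,2\}$. They are separated by $\mathbf a(\mathbf 1_1-\mathbf 1_2)^\top$, where $\mathbf a$ is their signed sum. This matrix has trace norm $\sqrt{2n}\le B$, and even full feedback incurs at least $n/2$ expected mistakes. If $B^2<2$, use one unit instance $\mathbf x$ with a uniform label $y$. It is separated by $\mathbf x\mathbf 1_y^\top$, which has trace norm one.

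For the other term, let $r=\lceil16\ln K\rceil$. There are unit vectors $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^r$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $e^{-r/8}\le K^{-2}$, and a union bound applies.

In Lemma 6, let each group consist of $\mathbf c_1,\dots,\mathbf c_m$, placed in its own block of $r$ coordinates. In each block, let $\mathbf u_k$ be twice the instance labeled $k$, or zero if there is none. Then $L(U)=0$, $|U|_F^2=4nm$ and ${\rm rank}(U)\le nr$. Hence $|U|_{\rm tr}\le2n\sqrt{mr}$. There are three cases.

- If $B\ge2\sqrt{Kr}$, take $m=K$ and $n=\lfloor B/(2\sqrt{Kr})\rfloor$. Lemma 6 gives $\Omega(K^{3/2}B/\sqrt{\ln K})$.
- If $2\sqrt r\le B<2\sqrt{Kr}$, take $n=1$ and $m=\lfloor B^2/(4r)\rfloor$. Lemma 6 gives $\Omega(KB^2/\ln K)$.
- If $B<2\sqrt r$, take the single instance above, with separator $\mathbf x\mathbf 1_y^\top$. Lemma 6 gives $\Omega(K)$, which is $\Omega(KB^2/\ln K)$. □

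Up to logarithmic factors, the ratio between the two kinds of feedback is therefore $K$ for $B\le\sqrt K$, and $K^{3/2}/B$ for $\sqrt K\le B\le K^{3/2}$. For $B\ge K^{3/2}$ it is bounded by an absolute constant.

## 5 Conclusion

For Euclidean data in high dimension, the squared trace norm is the smallest convex invariant mistake bound under partial feedback, up to a constant factor, once the centered trace norm exceeds $K^{3/2}$. It is attained by tying exploration to the potential and learning the potential online. The multiplicative price of partial feedback is then the effective rank of the classifier, which can be far below the number of classes.

Three questions remain. Theorem 6 leaves a logarithmic gap below $B=K^{3/2}$. The efficient algorithm depends on $T$ and reaches its trace-norm rate only when $B$ is about $K^4$ or more. Finally, our bounds multiply the hinge loss by an absolute constant, and we have not shown that this constant can be reduced to one.
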